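# Markov cotype, the kernel average, and the extension of monotone operators to bi-Hölder homeomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $q,r\ge2$, not both equal to $2$. We consider operators from a subset of a real Banach space $X$ to $X^*$ whose graphs satisfy $\langle x^*-y^*,x-y\rangle\ge\mu(\|x-y\|^q+\|x^*-y^*\|^r)$ for some $\mu>0$. We ask when each of them extends to all of $X$ so that an inequality of this form holds on every bounded set. For infinite-dimensional $X$, we prove that this happens if and only if $X$ has Ball's linear Markov cotype $q$ and $X^*$ has linear Markov cotype $r$. Surjective extensions always exist if and only if, in addition, $X$ is reflexive. They can then be chosen to be monotone homeomorphisms of $X$ onto $X^*$ that are bi-Hölder on bounded sets. The proof rests on an interpolation inequality for vector-valued functions on finite networks. When the norms of $X$ and $X^*$ are uniformly convex of power types $q$ and $r$, we obtain such a homeomorphism by a formula, using the kernel average of Bauschke and Wang.

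**2020 Mathematics Subject Classification:** Primary 47H05, 46B20; Secondary 46B03, 52A41, 54C20.

**Keywords:** Autoconjugate, Fitzpatrick function, harmonic extension, kernel average, Kirszbraun's theorem, Markov cotype, maximal monotone operator, uniformly monotone operator.

## 1 Introduction

Throughout, $X$ is a real Banach space with dual $X^*$ and closed unit ball $B_X$. Both norms are written $\|\cdot\|$. An operator $A\colon X\rightrightarrows X^*$ is identified with its graph $\operatorname{gra}A$, which we assume to be nonempty. We fix exponents

$$q,r\in[2,+\infty[\,,\qquad (q,r)\ne(2,2),\qquad p:=r/(r-1).$$

Thus $1<p\le2\le q$, $p<q$, and $(q-1)(r-1)>1$.

**Definition 1.1 ($(q,r)$-monotone operator)** *An operator $A\colon X\rightrightarrows X^*$ is* $(q,r)$-monotone with constant $\mu>0$ *if*

$$\langle x^*-y^*,x-y\rangle\ge\mu\big(\|x-y\|^q+\|x^*-y^*\|^r\big)\qquad\forall (x,x^*),(y,y^*)\in\operatorname{gra}A. \tag{1}$$

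*A mapping $T\colon X\to X^*$ is* $(q,r)$-monotone on bounded sets *if its restriction to each bounded set is $(q,r)$-monotone, with a constant that may depend on the set.*

Inequality (1) implies

$$\mu\|x-y\|^{q-1}\le\|x^*-y^*\|\qquad\text{and}\qquad\mu\|x^*-y^*\|^{r-1}\le\|x-y\|. \tag{2}$$

Hence $A$ is single-valued and injective, and $A$ and $A^{-1}$ are Hölder continuous. Since $(q-1)(r-1)>1$, it also follows that $\operatorname{gra}A$ is bounded. This is why an everywhere defined mapping is only asked to satisfy (1) on bounded sets. Such a mapping is continuous and monotone, and therefore maximal monotone.

**Example 1.2 (duality mapping)** If the norms of $X$ and $X^*$ have moduli of convexity of power types $q$ and $r$, then the normalized duality mapping is $(q,r)$-monotone on bounded sets; see Lemma 4.3.

**Example 1.3 (Hölder operators)** Suppose that $\langle Ax-Ay,x-y\rangle\ge\alpha\|x-y\|^q$ and $\|Ax-Ay\|\le\beta\|x-y\|^\theta$ on $\operatorname{dom}A$, where $\alpha,\beta>0$ and $0<\theta\le1$. Then (1) holds with $r=q/\theta$.

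**Example 1.4 (the excluded pair)** Let $q=r=2$, let $\mu\le\frac12$, and let $X$ be a Hilbert space. Then (1) says that $A-\frac1{2\mu}\mathrm{Id}$ is Lipschitz with constant $(\frac1{4\mu^2}-1)^{1/2}$. So the extension problem is solved by Kirszbraun's theorem [13]. Conversely, if a ball of a Banach space carries a $(2,2)$-monotone mapping, then differentiation on finite-dimensional subspaces shows that the space is isomorphic to a Hilbert space.

Thus (1) is a substitute for "strongly monotone and Lipschitz" that remains meaningful outside Hilbert space.

Every monotone operator has a maximal monotone extension. In reflexive spaces, Bauschke and Wang [5] gave a formula for one by means of their kernel average. Neither result asserts that the extension keeps any of the regularity of the data. Our aim is to determine the spaces in which (1) can be kept. The answer involves the following notion, which Ball [3] introduced for $q=2$.

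**Definition 1.5 (Markov cotype)** *The space $X$ has* Markov cotype $q$ with constant $M>0$ *if, for every finite symmetric stochastic matrix $a$, every $\alpha\in\,]0,1[$ and all vectors $x_i\in X$,*

$$\alpha\sum_{i,j}a_{ij}\|(Cx)_i-(Cx)_j\|^q\le M^q(1-\alpha)\sum_{i,j}C_{ij}\|x_i-x_j\|^q,\qquad C:=(1-\alpha)(I-\alpha a)^{-1}. \tag{3}$$

This is the linear notion. The metric variant studied in [14] is not used here. Our main result, Theorem 3.4, says the following about an infinite-dimensional space $X$.

- Every $(q,r)$-monotone operator extends to a mapping $X\to X^*$ that is $(q,r)$-monotone on bounded sets if and only if $X$ has Markov cotype $q$ and $X^*$ has Markov cotype $r$.
- The extension can always be chosen surjective if and only if, in addition, $X$ is reflexive.

In Hilbert space, the extension of monotone operators is tied to Kirszbraun's theorem by Minty's parametrization [15], and general moduli of continuity were treated by Grünbaum and Zarantonello [10]. In Banach spaces, the classical theorem of Debrunner and Flor [7] preserves monotonicity but no modulus. The closest quantitative result known to us is Ball's theorem [3] (see also [16]), in which Markov cotype is a sufficient condition on the target for extending Lipschitz maps.

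We borrow Ball's scheme of separating convex sets and then averaging along a Markov chain. Averaging, however, only prevents an extension from varying too much. Inequality (1) also requires it to vary enough, between any two new points. The additional ingredient that achieves this is Theorem 2.4.

Section 2 develops the network inequalities. Section 3 contains the extension theorem and its converse. In Section 4, we show that the kernel average gives an explicit extension, together with an autoconjugate representation, when $X$ and $X^*$ are uniformly convex of power types $q$ and $r$.

## 2 Networks

A *network* $(V,w,D)$ consists of a finite set $V$, weights $w_{ij}=w_{ji}\ge0$ with $w_{ii}=0$, and a nonempty *boundary* $D\subset V$. We require that every vertex be linked to $D$ by a path of edges of positive weight. Put $V^\circ:=V\setminus D$.

An *edge field* is a map $u\colon V\times V\to X$ with $u_{ij}=-u_{ji}$. For edge fields $u$ and $u^*$ with values in $X$ and $X^*$, and for $x\colon V\to X$, we write

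$$\|u\|_s^s:=\tfrac12\sum_{i,j}w_{ij}\|u_{ij}\|^s,\qquad\langle u^*,u\rangle:=\tfrac12\sum_{i,j}w_{ij}\langle u^*_{ij},u_{ij}\rangle,$$

$$(\nabla x)_{ij}:=x_i-x_j,\qquad(\nabla^*u)_i:=\sum_jw_{ij}u_{ij},\qquad L:=\nabla^*\nabla.$$

Summation by parts gives

$$\langle u^*,\nabla x\rangle=\sum_i\langle(\nabla^*u^*)_i,x_i\rangle. \tag{4}$$

These definitions and identities are also used with the roles of $X$ and $X^*$ exchanged.

The *harmonic extension* $Hx$ of $x\colon D\to X$ is the unique function on $V$ that equals $x$ on $D$ and satisfies $LHx=0$ on $V^\circ$. By the maximum principle, each of its values is a convex combination of the values of $x$.

For distinct $k,l\in D$, put $\widehat w_{kl}:=-(LH1_l)_k$, where $1_l$ is the characteristic function of $\{l\}$, and put $\widehat w_{kk}:=0$. These *trace weights* are nonnegative and, by (4), symmetric. They satisfy

$$(LHx)_k=\sum_{l\in D}\widehat w_{kl}(x_k-x_l),\qquad\sum_{l\in D}\widehat w_{kl}=(LH1_k)_k\le\sum_{j\in V}w_{kj}\qquad(k\in D). \tag{5}$$

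A subscript $D$ indicates that a norm or pairing is computed on $D$ with the trace weights. By (4) and (5),

$$\langle\nabla t,\nabla Hx\rangle=\langle\nabla t,\nabla x\rangle_D\qquad\forall t\colon V\to X^*. \tag{6}$$

In particular, the left side vanishes when $t=0$ on $D$.

**Lemma 2.1 (network form of Markov cotype)** *The space $X$ has Markov cotype $q$ with constant $M$ if and only if*

$$\|\nabla Hx\|_q\le M\|\nabla x\|_{q,D} \tag{7}$$

*for every network and every $x\colon D\to X$.*

*Proof.* In (3), put $w_{ij}=\frac\alpha{1-\alpha}a_{ij}$ for $i\ne j$. Every symmetric family of nonnegative weights arises in this way, and $C=(I+L)^{-1}$. So (3) is the case $m\equiv1$ of

$$\sum_{i,j}w_{ij}\|(C_mx)_i-(C_mx)_j\|^q\le M^q\sum_{i,j}m_i(C_m)_{ij}\|x_i-x_j\|^q,\qquad C_m:=(m+L)^{-1}m. \tag{8}$$

Here $m$ is regarded as a diagonal matrix.

"$\Leftarrow$": Attach to each vertex $i$ a new vertex $i'$ by an edge of weight $1$. Take the new vertices as the boundary, with data $x_i$ at $i'$. The harmonic extension equals $Cx$ on the old vertices, and $\widehat w_{i'j'}=C_{ij}$ for $i\ne j$. Hence (7) implies (3).

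"$\Rightarrow$": Suppose first that the $m_i$ are positive integers. Replace each vertex $i$ by $m_i$ copies, and join each copy of $i$ to each copy of $j$ with weight $w_{ij}/(m_im_j)$. On functions that do not distinguish between copies, the new Laplacian acts as $m^{-1}L$ and its resolvent acts as $C_m$. Thus (3) for the enlarged graph gives (8). Scaling $m$ and $w$ together and passing to limits, we obtain (8) for all positive $m$. By continuity, it also holds for $m=s1_D$ with $s>0$, since $s1_D+L$ is invertible.

For this $m$, the matrix $C_m$ is stochastic and its columns outside $D$ vanish. The function $y^s:=C_mx$ is bounded in $s$, and $Ly^s=m(x-y^s)$. Therefore $y^s$ is harmonic on $V^\circ$ and tends to $x$ on $D$ as $s\to+\infty$. Hence $y^s\to Hx$. Applying this to $x=1_l$, we see that $m_k(C_m)_{kl}\to\widehat w_{kl}$ for distinct $k,l\in D$. So (8) tends to (7). ■

For the rest of this section, we fix a network and assume that

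$$X\text{ has Markov cotype }q\text{ with constant }M,\qquad X^*\text{ has Markov cotype }r\text{ with constant }N. \tag{9}$$

Given $m\colon V^\circ\to[0,+\infty[$, let $Q_mf$ be the unique function $z$ that vanishes on $D$ and satisfies $Lz+mz=f$ on $V^\circ$. The operator $Q_m$ is defined on every network, and it is given by a symmetric scalar matrix that depends continuously on $m$. We write $|m|:=\sum m_i$ and $\|f\|_{s,m}^s:=\sum m_i\|f_i\|^s$, with sums over $V^\circ$.

**Lemma 2.2 (gradient estimates)** *For every $m\colon V^\circ\to[0,+\infty[$, every $f\colon V^\circ\to X$ and every $X$-valued edge field $u$, the following hold.*

(i) $\|\nabla Q_m(mf)\|_q\le2M\|f\|_{q,m}$.

(ii) $\|Q_m\nabla^*u\|_{p,m}\le2N\|u\|_p$.

*Proof.* (i): Attach to each $i\in V^\circ$ a new boundary vertex $i'$ by an edge of weight $m_i$. Prescribe the value $f_i$ at $i'$ and the value $0$ on $D$. The harmonic extension equals $Q_m(mf)$ on $V$. By (5), the trace weights at $i'$ have sum at most $m_i$. Since $\|a-b\|^q\le2^{q-1}(\|a\|^q+\|b\|^q)$, the $q$th power of the right side of (7) is at most $2^{q-1}M^q\|f\|_{q,m}^q$.

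(ii): Let $f^*\colon V^\circ\to X^*$. We use the symmetry of $Q_m$, then (4), and then the analogue of (i) for $X^*$:

$$\sum_{i\in V^\circ}m_i\langle f_i^*,(Q_m\nabla^*u)_i\rangle=\langle\nabla Q_m(mf^*),u\rangle\le2N\|f^*\|_{r,m}\|u\|_p.$$

Take the supremum over all $f^*$ with $\|f^*\|_{r,m}\le1$. ■

The constants in Lemma 2.2 do not depend on $m$, so we may adapt $m$ to $u$. The next lemma plays the part of a Calderón–Zygmund decomposition, with $m$ acting as the multiplier in an obstacle problem.

**Lemma 2.3 (truncation)** *Let $u$ be an $X$-valued edge field and let $\eta>0$. Then there is $m\colon V^\circ\to[0,+\infty[$ such that*

$$\|Q_m\nabla^*u\|_\infty\le2\eta\qquad\text{and}\qquad|m|\le\big(2N\|u\|_p/\eta\big)^p.$$

*Proof.* Choose $\Lambda$ with $\Lambda(2\eta)^p>(2N\|u\|_p)^p$, and write $z(m):=Q_m\nabla^*u$. The map

$$m\mapsto\Big(\Lambda\min\big\{1,\max\{0,\|z(m)_i\|/\eta-1\}\big\}\Big)_{i\in V^\circ}$$

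is a continuous self-map of $[0,\Lambda]^{V^\circ}$. Let $m$ be a fixed point, which exists by Brouwer's theorem, and put $z:=z(m)$.

If $\|z_i\|\ge2\eta$ for some $i$, then $m_i=\Lambda$, which contradicts Lemma 2.2(ii). Moreover, $m_i>0$ implies $\|z_i\|>\eta$. Hence $\eta^p|m|\le\|z\|_{p,m}^p\le(2N\|u\|_p)^p$. ■

**Theorem 2.4 (interpolation inequality)** *Assume (9). Let $y\colon V\to X$ vanish on $D$, and let $u$ be an edge field with $\nabla^*u=Ly$ on $V^\circ$. Then*

$$\|\nabla y\|_q^q\le K\,\|y\|_\infty^{q-p}\,\|u\|_p^p,\qquad K:=\frac{2(2M)^q(8N)^p}{\big(1-2^{-(q-p)/q}\big)^q}. \tag{10}$$

*Proof.* We may assume that $\rho:=\|y\|_\infty>0$. Put $m^0:=0$. For $n\ge1$, obtain $m^n$ from Lemma 2.3 with $\eta=2^{-n-1}\rho$. Let $z^n:=Q_{m^n}\nabla^*u$. Then $z^0=y$, and for every $n\ge0$,

$$\|z^n\|_\infty\le2^{-n}\rho,\qquad|m^n|+|m^{n+1}|\le2\big(8N\|u\|_p\,2^n/\rho\big)^p.$$

Fix $n$ and put $m:=m^n+m^{n+1}$. On $V^\circ$, both $(L+m^n)z^n$ and $(L+m^{n+1})z^{n+1}$ equal $\nabla^*u$. Hence

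$$(L+m)(z^n-z^{n+1})=m^{n+1}z^n-m^nz^{n+1}\qquad\text{on }V^\circ.$$

The right side has the form $mf$ with $\|f\|_\infty\le2^{-n}\rho$. By Lemma 2.2(i),

$$\|\nabla(z^n-z^{n+1})\|_q^q\le(2M)^q(2^{-n}\rho)^q|m|\le2(2M)^q(8N)^p\,2^{-n(q-p)}\rho^{q-p}\|u\|_p^p.$$

Since $z^n\to0$, we have $\nabla y=\sum_{n\ge0}\nabla(z^n-z^{n+1})$. Take $q$th roots and sum the geometric series, which converges because $p<q$. ■

## 3 Main Results

We begin with extension to a bounded set. Reflexivity is not needed here, and the constant does not involve the dimension.

**Theorem 3.1 (extension to bounded sets)** *Assume (9). Let $A$ be $(q,r)$-monotone with constant $\mu$, and let $S\supset\operatorname{dom}A$ be a subset of $X$ of diameter at most $d<+\infty$. Then $A$ extends to a mapping $T\colon S\to X^*$ that is $(q,r)$-monotone with constant*

$$c:=\min\Big\{\frac{\mu}{2^{q-1}M^q},\ \frac{\mu}{2^{r-1}N^r},\ \frac1{2^{q-1}Kd^{\,q-p}+2^{r-1}}\Big\}.$$

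*Proof.* Fix $x_0\in\operatorname{dom}A$. Let $V\subset S$ be finite with $x_0\in V$, and put $D:=V\cap\operatorname{dom}A$. Write $x\colon V\to X$ for the inclusion, and put $x_k^*:=Ax_k$ for $k\in D$. Call $t\colon V\to X^*$ *admissible* if $t=x^*$ on $D$, and set

$$\Psi_{ij}(t):=c\|x_i-x_j\|^q+c\|t_i-t_j\|^r-\langle t_i-t_j,x_i-x_j\rangle.$$

Each $\Psi_{ij}$ is convex, weak\* lower semicontinuous, and bounded below.

*Step 1: if $w_{ij}=w_{ji}>0$ for all $i\ne j$, then some admissible $t$ satisfies $\sum w_{ij}\Psi_{ij}(t)\le0$.*

In the network $(V,w,D)$, put $h:=H(x|_D)$, $h^*:=Hx^*$ and $y:=x-h$. Then $y=0$ on $D$ and $\|y\|_\infty\le d$. By (6), (1) and Lemma 2.1,

$$\langle\nabla h^*,\nabla h\rangle=\langle\nabla x^*,\nabla x\rangle_D\ge\mu M^{-q}\|\nabla h\|_q^q+\mu N^{-r}\|\nabla h^*\|_r^r. \tag{11}$$

Let $W$ be the space of $X$-valued edge fields $u$ with $\nabla^*u=0$ on $V^\circ$. Let $\sigma$ be the $\|\cdot\|_p$-distance from $\nabla y$ to $W$. Theorem 2.4 applies to every $u\in\nabla y+W$, so

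$$\|\nabla y\|_q^q\le Kd^{\,q-p}\sigma^p. \tag{12}$$

By the Hahn–Banach theorem, there is an $X^*$-valued edge field $\phi$ that annihilates $W$ and satisfies $\|\phi\|_r\le\sigma^{p-1}$ and $\langle\phi,\nabla y\rangle=\sigma^p$.

Put $s:=Q_0\nabla^*\phi$. We claim that $\phi=\nabla s$. By (4), the field $\phi-\nabla s$ annihilates $W$, and it also annihilates $\nabla v$ whenever $v=0$ on $D$. Every edge field $u$ is the sum of $\nabla Q_0\nabla^*u$ and an element of $W$, so the claim follows. Since $(p-1)r=p$, we obtain

$$\|\nabla s\|_r^r\le\sigma^p=\langle\nabla s,\nabla y\rangle. \tag{13}$$

The function $t:=h^*+s$ is admissible. Both $y$ and $s$ vanish on $D$, so (6) gives

$$\langle\nabla t,\nabla x\rangle=\langle\nabla h^*,\nabla h\rangle+\sigma^p.$$

On the other hand, (12) and (13) give

$$\|\nabla x\|_q^q+\|\nabla t\|_r^r\le2^{q-1}\|\nabla h\|_q^q+2^{r-1}\|\nabla h^*\|_r^r+\big(2^{q-1}Kd^{\,q-p}+2^{r-1}\big)\sigma^p.$$

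In view of (11) and the choice of $c$, we conclude that $c(\|\nabla x\|_q^q+\|\nabla t\|_r^r)\le\langle\nabla t,\nabla x\rangle$. This proves Step 1.

*Step 2: for each $\varepsilon>0$, some admissible $t$ satisfies $\Psi_{ij}(t)\le\varepsilon$ for all $i,j$.*

Suppose not. Consider vectors $\xi$ indexed by the unordered pairs of distinct vertices. The set of all $\xi$ with $\xi\ge\Psi(t)$ for some admissible $t$ is convex, and it is disjoint from $\{\xi:\xi\le\varepsilon\}$. Separating these sets gives weights $w_{ij}\ge0$, not all zero, such that

$$\sum w_{ij}\Psi_{ij}(t)\ge\varepsilon\sum w_{ij}>0\qquad\text{for every admissible }t.$$

The $\Psi_{ij}$ are bounded below. Hence the left side remains positive for all admissible $t$ when all weights are increased slightly. This contradicts Step 1.

*Step 3: compactness.*

If $\varepsilon\le1$, then $b:=\|t_i-Ax_0\|$ satisfies $cb^r\le1+db$. So the values of the functions found in Step 2 lie in a ball $B\subset X^*$ that is independent of $V$ and $\varepsilon$. The space $B^S$ is compact in the product of the weak\* topologies.

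For each $V$ and each $\varepsilon\in\,]0,1]$, consider the maps in $B^S$ whose restriction to $V$ is admissible and satisfies $\Psi\le\varepsilon$. These sets are nonempty and closed, and they have the finite intersection property. Any point of their intersection is the required extension. ■

We turn to necessity. No uniformity of the constants is assumed in the next result.

**Proposition 3.2 (necessity of Markov cotype)** *Let $X$ be infinite-dimensional. Suppose that every $(q,r)$-monotone operator extends to a mapping $X\to X^*$ that is $(q,r)$-monotone on bounded sets. Then $X$ has Markov cotype $q$ and $X^*$ has Markov cotype $r$.*

*Proof.* Call a sequence $(A_n)_{n\ge1}$ *small* if each $A_n$ is $(q,r)$-monotone with constant $\frac12$ and $\operatorname{gra}A_n\subset\frac{2^{-n}}{100}(B_X\times B_{X^*})$. We first show:

$(*)$ For every small sequence, there is $c>0$ such that each $A_n$ extends to a mapping $T_n\colon\frac12B_X\to X^*$ that is $(q,r)$-monotone with constant $c$.

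Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. Let $A$ be the operator with graph

$$\bigcup_{n\ge1}\big(2^{-n}(e,e^*)+\operatorname{gra}A_n\big).$$

Take points from the $n$th and the $n'$th piece, where $n<n'$, and put $\Delta:=2^{-n}-2^{-n'}$. Their difference is $(\Delta e+v,\Delta e^*+v^*)$ with $\|v\|,\|v^*\|\le\Delta/25$. The pairing of its two components is at least $0.9\Delta^2$, and both components have norm at most $1.04\Delta<1$. Since $q,r\ge2$, it follows that $A$ is $(q,r)$-monotone with constant $\frac13$.

Let $T$ be an extension of $A$, with constant $c$ on $B_X$. Then $T_nx:=T(2^{-n}e+x)-2^{-n}e^*$ proves $(*)$.

*The space $X$.* Suppose that $X$ fails to have Markov cotype $q$. By Lemma 2.1, for each $n$ there are a network and $x\colon D\to X$ with

$$\|\nabla x\|_{q,D}<1\qquad\text{and}\qquad\|\nabla Hx\|_q>n.$$

After a small perturbation, the vectors $x_k$ are linearly independent. So we can choose $x_k^*\in X^*$ with $\langle x_k^*,x_l\rangle=-\frac12\|x_k-x_l\|^q$ for all $k,l\in D$. Then

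$$\langle x_k^*-x_l^*,x_k-x_l\rangle=\|x_k-x_l\|^q.$$

Let $A_n$ have graph $\{(\varepsilon x_k,\varepsilon^{q-1}x_k^*):k\in D\}$. Because $(q-1)r>q$, we can choose $\varepsilon=\varepsilon_n>0$ so that the sequence $(A_n)$ is small.

The function $y:=\varepsilon Hx$ takes values in $\frac12B_X$. Put $t:=T_n\circ y$. By $(*)$ and (6),

$$c\,\varepsilon^qn^q\le c\|\nabla y\|_q^q\le\langle\nabla t,\nabla y\rangle=\varepsilon^q\langle\nabla x^*,\nabla x\rangle_D=\varepsilon^q\|\nabla x\|_{q,D}^q<\varepsilon^q.$$

This is false for large $n$.

*The space $X^*$.* Suppose that $X^*$ fails to have Markov cotype $r$. For each $n$, there are a network and linearly independent vectors $x_k^*\in X^*$, $k\in D$, with

$$\|\nabla x^*\|_{r,D}<1\qquad\text{and}\qquad\|\nabla Hx^*\|_r>n.$$

Choose $x_k\in X$ with $\langle x_l^*,x_k\rangle=-\frac12\|x_k^*-x_l^*\|^r$ for all $k,l\in D$. Choose an $X$-valued edge field $u$ with $\|u\|_p\le1$ and $\langle\nabla Hx^*,u\rangle>n$, and put $v:=Q_0\nabla^*u$.

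Let $A_n$ have graph $\{(\varepsilon^{r-1}x_k,\varepsilon x_k^*):k\in D\}$. Because $(r-1)q>r$, we can choose $\varepsilon=\varepsilon_n>0$ so that $(A_n)$ is small and $y:=\varepsilon^{r-1}(Hx+v)$ takes values in $\frac12B_X$. Put $t:=T_n\circ y$.

The function $t-\varepsilon Hx^*$ vanishes on $D$, and $\nabla^*(u-\nabla v)=0$ on $V^\circ$. So $\langle\nabla t-\varepsilon\nabla Hx^*,u-\nabla v\rangle=0$. Since also $\langle\nabla Hx^*,\nabla v\rangle=0$, we obtain

$$\langle\nabla t,\nabla v\rangle=\langle\nabla t,u\rangle-\varepsilon\langle\nabla Hx^*,u\rangle\le\|\nabla t\|_r-\varepsilon n.$$

By $(*)$ and (6),

$$c\|\nabla t\|_r^r\le\langle\nabla t,\nabla y\rangle=\varepsilon^r\|\nabla x^*\|_{r,D}^r+\varepsilon^{r-1}\langle\nabla t,\nabla v\rangle\le\varepsilon^r+\varepsilon^{r-1}\|\nabla t\|_r-\varepsilon^rn.$$

With $\tau:=\|\nabla t\|_r/\varepsilon$, this reads $n\le1+\tau-c\tau^r$. The right side is bounded above independently of $\tau$, which is again a contradiction for large $n$. ■

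**Proposition 3.3 (necessity of reflexivity)** *If $X$ is not reflexive, then some $(q,r)$-monotone operator has no surjective extension $X\to X^*$ that is $(q,r)$-monotone on bounded sets.*

*Proof.* By a theorem of James [12], there are $\theta>0$ and sequences $(x_n)$ in $B_X$ and $(f_n)$ in $B_{X^*}$ such that $\langle f_n,x_k\rangle=\theta$ for $n\le k$ and $\langle f_n,x_k\rangle=0$ for $n>k$. Put $x_n^*:=-f_{n+1}$. Then

$$\langle x_n^*,x_k\rangle=0\quad(k\le n),\qquad\langle x_n^*-x_k^*,x_n-x_k\rangle=\theta\quad(k\ne n).$$

Hence the bounded set $\{(x_n,x_n^*):n\ge1\}$ is the graph of a $(q,r)$-monotone operator.

Let $\xi$ be a weak\* cluster point of $(x_n^*)$, so that $\langle\xi,x_k\rangle=0$ for all $k$. Suppose that an extension $T$ is $(q,r)$-monotone on bounded sets and that $Ty=\xi$. Then, for some $c>0$ and all $n$,

$$c\|x_n-y\|^q\le\langle x_n^*-\xi,x_n-y\rangle=-\langle x_n^*-\xi,y\rangle.$$

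The right side tends to $0$ along a subsequence. This is impossible, because $\|x_n-x_k\|\ge\theta/2$ for $n\ne k$. ■

**Theorem 3.4 (characterization)** *Let $X$ be an infinite-dimensional real Banach space, and let $q,r\ge2$ with $(q,r)\ne(2,2)$. The following are equivalent.*

(a) *Every $(q,r)$-monotone operator extends to a mapping $T\colon X\to X^*$ that is $(q,r)$-monotone on bounded sets.*

(b) *$X$ has Markov cotype $q$ and $X^*$ has Markov cotype $r$.*

*The following are also equivalent.*

(c) *Condition (a) holds, and $T$ can always be chosen surjective.*

(d) *Condition (b) holds, and $X$ is reflexive.*

*Under (d), the extension can be chosen to be a homeomorphism of $X$ onto $X^*$ whose inverse is $(r,q)$-monotone on bounded sets. In particular, $T$ and $T^{-1}$ are then Hölder continuous on bounded sets, with exponents $1/(r-1)$ and $1/(q-1)$.*

*Proof.* Proposition 3.2 gives (a)$\Rightarrow$(b). Together with Proposition 3.3, it gives (c)$\Rightarrow$(d).

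Assume (b), and put $A_0:=A$. Every $(q,r)$-monotone operator has a bounded graph. So Theorem 3.1 yields, inductively, a $(q,r)$-monotone extension $A_n$ of $A_{n-1}$ with $nB_X\subset\operatorname{dom}A_n$. The union of the $A_n$ proves (a).

Assume (d). Then Theorem 3.1 also applies to $(r,q)$-monotone operators from $X^*$ to $X^{**}=X$. At the $n$th stage, we first extend $A_{n-1}$ and then extend the inverse of the result. This gives a $(q,r)$-monotone operator $A_n\supset A_{n-1}$ with

$$nB_X\subset\operatorname{dom}A_n\qquad\text{and}\qquad nB_{X^*}\subset\operatorname{ran}A_n.$$

The union $T$ is a bijection of $X$ onto $X^*$. It agrees with $A_n$ on $nB_X$, and $T^{-1}$ agrees with $A_n^{-1}$ on $nB_{X^*}$. This proves (c), and the Hölder estimates follow from (2). ■

## 4 Application of the Kernel Average

The extension in Theorem 3.1 comes from a compactness argument. We now give a formula, under a hypothesis on the norm.

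Put $Z:=X\times X^*$. For $z=(x,x^*)$ and $v=(y,y^*)$ in $Z$, write

$$[z,v]:=\langle y^*,x\rangle+\langle x^*,y\rangle,\qquad\pi(z):=\langle x^*,x\rangle,$$

$$\kappa(z):=\|x\|^q+\|x^*\|^r,\qquad g(z):=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2.$$

For a function $f$ on $Z$, put $f^\circ(z):=\sup_{v\in Z}([z,v]-f(v))$. We call $f$ *autoconjugate* if $f^\circ=f$. In that case $f\ge\pi$, and $G(f)$ denotes the operator with graph $\{f=\pi\}$.

We call $f$ *$(q,r)$-convex* on a set $B\subset Z$ if there is $c>0$ such that

$$\tfrac12f(z+h)+\tfrac12f(z-h)\ge f(z)+c\,\kappa(h)\qquad\text{whenever }z\pm h\in B.$$

**Fact 4.1 (Bauschke–Wang)** (See [5, Theorem 5.1 and Lemma 5.5].) *Let $X$ be reflexive, and let $f$ be proper, lower semicontinuous and convex on $Z$. Then the kernel average*

$$z\mapsto\inf_{v\in Z}\big\{\tfrac12f(z+v)+\tfrac12f^\circ(z-v)+g(v)\big\}$$

*is autoconjugate, and the infimum is attained.*

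Our hypothesis is that, for some $\gamma>0$ and all $x,h\in X$ and $x^*,h^*\in X^*$,

$$\begin{aligned}\tfrac12\|x+h\|^q+\tfrac12\|x-h\|^q&\ge\|x\|^q+\gamma\|h\|^q,\\ \tfrac12\|x^*+h^*\|^r+\tfrac12\|x^*-h^*\|^r&\ge\|x^*\|^r+\gamma\|h^*\|^r.\end{aligned} \tag{14}$$

Equivalently, the norms of $X$ and $X^*$ have moduli of convexity of power types $q$ and $r$. The second condition means that the norm of $X$ has modulus of smoothness of power type $p$. See [4, 17] for these equivalences. Under (14), $X$ is reflexive.

The next fact is used only in the two corollaries at the end of the section.

**Fact 4.2 (Fang–Hu–Bao–Liu)** (See [8].) *Suppose that $X$ has an equivalent norm with modulus of convexity of power type $q$, and another with modulus of smoothness of power type $p$. Then it has one equivalent norm with both properties.*

**Lemma 4.3** *The following hold.*

(i) *Under (14), $\kappa$ is $(q,r)$-convex on $Z$, and $g$ is $(q,r)$-convex on bounded sets.*

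(ii) *If $f$ is autoconjugate and $(q,r)$-convex on $B$, then $\operatorname{gra}G(f)\cap B$, if nonempty, is $(q,r)$-monotone.*

*Proof.* (i): The first assertion is (14). For the second, suppose that $a:=\|x+h\|$ and $b:=\|x-h\|$ are at most $\rho$. Put $m:=(a+b)/2$, so that $m\ge\|x\|$. Taylor's formula and the mean value theorem give

$$\tfrac12(a^q+b^q)-m^q\le\tfrac{q(q-1)}2\rho^{q-2}\big(\tfrac12(a^2+b^2)-m^2\big),\qquad m^q-\|x\|^q\le\tfrac q2\rho^{q-2}\big(m^2-\|x\|^2\big).$$

Adding these inequalities and using (14), we obtain

$$\gamma\|h\|^q\le\tfrac{q(q-1)}2\rho^{q-2}\big(\tfrac12(a^2+b^2)-\|x\|^2\big).$$

The same argument applies in $X^*$.

(ii): Let $z\pm h\in\operatorname{gra}G(f)\cap B$. Since $f(z)\ge\pi(z)$,

$$\pi(h)=\tfrac12\pi(z+h)+\tfrac12\pi(z-h)-\pi(z)\ge\tfrac12f(z+h)+\tfrac12f(z-h)-f(z)\ge c\,\kappa(h).$$

Hence $\pi(2h)\ge2^{2-\max\{q,r\}}c\,\kappa(2h)$. ■

Let $A$ be $(q,r)$-monotone with constant $\mu$. We insert the modulus into the Fitzpatrick function [9] of $A$, and then take the kernel average:

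$$\Phi_A(z):=\sup_{a\in\operatorname{gra}A}\big\{[z,a]-\pi(a)+\mu\,\kappa(z-a)\big\}, \tag{15}$$

$$R_A(z):=\min_{v\in Z}\big\{\tfrac12\Phi_A(z+v)+\tfrac12\Phi_A^\circ(z-v)+g(v)\big\}. \tag{16}$$

**Theorem 4.4 (explicit extension and representation)** *Assume (14), and let $A$ be $(q,r)$-monotone with constant $\mu$. Then the following hold.*

(i) *$R_A$ is autoconjugate. It is bounded and $(q,r)$-convex on bounded sets.*

(ii) *$T:=G(R_A)$ is a homeomorphism of $X$ onto $X^*$ that extends $A$. On bounded sets, $T$ is $(q,r)$-monotone and $T^{-1}$ is $(r,q)$-monotone.*

(iii) *The same construction, applied to $A^{-1}$ with the exponents exchanged, yields $T^{-1}$.*

*Proof.* Write $\Phi:=\Phi_A$ and $R:=R_A$. Since $\operatorname{gra}A$ is bounded, $\Phi$ is convex, continuous, and bounded on bounded sets. By Fact 4.1, $R$ is autoconjugate.

The expression in braces in (15) equals $\pi(z)-\pi(z-a)+\mu\kappa(z-a)$. So (1) gives $\Phi=\pi$ on $\operatorname{gra}A$. For $a\in\operatorname{gra}A$, we also have $\Phi\ge[\cdot,a]-\pi(a)$, and hence $\Phi^\circ(a)\le\pi(a)$. Taking $v=0$ in (16), we find that $R(a)\le\pi(a)$. Therefore $G(R)$ extends $A$.

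(i): Fix $a\in\operatorname{gra}A$. The choice $v=z-a$ in (16) gives

$$\pi(z)\le R(z)\le\tfrac12\Phi(2z-a)+\tfrac12\pi(a)+g(z-a).$$

So $R$ is bounded on bounded sets. Both $\Phi$ and $\Phi^\circ$ majorize $[\cdot,a]-\pi(a)$. Hence a minimizer $v$ in (16) satisfies $g(v)\le R(z)-[z,a]+\pi(a)$, and minimizers stay bounded when $z$ does.

Each function under the supremum in (15) is $(q,r)$-convex on $Z$ with constant $\mu\gamma$. The same is therefore true of $\Phi$. Let $z\pm h$ lie in a fixed bounded set, and write the corresponding minimizers as $v\pm e$. We use Lemma 4.3(i) for $g$, with some constant $c'$, and ordinary convexity for $\Phi^\circ$:

$$\begin{aligned}\tfrac12R(z+h)+\tfrac12R(z-h)&\ge\tfrac12\Phi(z+v)+\tfrac12\Phi^\circ(z-v)+g(v)+\tfrac12\mu\gamma\,\kappa(h+e)+c'\kappa(e)\\&\ge R(z)+\min\{\tfrac12\mu\gamma,c'\}\,2^{1-\max\{q,r\}}\kappa(h).\end{aligned}$$

(ii): Since $R=R^\circ$ and $R$ is bounded on bounded sets, for every $\rho>0$ there is a constant $C_\rho$ such that

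$$R(x,x^*)\ge\rho(\|x\|+\|x^*\|)-C_\rho. \tag{17}$$

Fix $x\in X$, and put

$$\varphi(y):=\inf_{x^*\in X^*}\big(R(y,x^*)-\langle x^*,x\rangle\big).$$

This function is finite, convex, and bounded above on bounded sets, so it is continuous. By autoconjugacy, $\varphi^*(y^*)=R^\circ(x,y^*)=R(x,y^*)$. Hence

$$\varphi(x)=\varphi^{**}(x)=\sup_{y^*\in X^*}\big(\langle y^*,x\rangle-R(x,y^*)\big)=-\varphi(x),$$

so $\varphi(x)=0$. By (17) and weak compactness, the infimum defining $\varphi(x)$ is attained. Thus $x\in\operatorname{dom}G(R)$.

If $x^*\in G(R)x$ and $\|x\|\le\rho-1$, then (17) gives $\|x^*\|\le C_\rho$. So $G(R)$ has full domain and maps bounded sets to bounded sets. By symmetry, the same holds for its inverse. Now (ii) follows from (i), Lemma 4.3(ii) and (2).

(iii): The functions $[\cdot,\cdot]$, $\pi$, $\kappa$ and $g$ are unchanged when the two factors of $Z$ and the two exponents are exchanged simultaneously. So are (15) and (16). ■

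Such a representation exists only in the spaces covered by Theorem 4.4, up to renorming.

**Corollary 4.5 (representation)** *The following are equivalent.*

(i) *Every $(q,r)$-monotone operator is contained in $G(R)$ for some autoconjugate $R\colon Z\to\mathbb R$ that is $(q,r)$-convex on bounded sets.*

(ii) *$X$ has an equivalent norm with modulus of convexity of power type $q$, and an equivalent norm with modulus of smoothness of power type $p$.*

*Proof.* (ii)$\Rightarrow$(i): Renorming affects only the constants in the definitions. So this follows from Fact 4.2 and Theorem 4.4.

(i)$\Rightarrow$(ii): Take any such $R$. It is finite, convex and lower semicontinuous, hence continuous. The function

$$f(x):=\tfrac12R(x,0)+\tfrac12R(-x,0)-R(0,0)$$

is even, convex and continuous, and it vanishes at $0$. For some $c>0$, it satisfies $\frac12f(x+h)+\frac12f(x-h)\ge f(x)+c\|h\|^q$ whenever $x\pm h\in B_X$. In particular, $f\ge c\|\cdot\|^q$ on $B_X$.

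Choose $\eta\in\,]0,\frac12]$ and $\ell>0$ so that $f$ is $\ell$-Lipschitz on $2\eta B_X$. Then $B:=\{f\le c\eta^q/2\}$ lies in $\eta B_X$ and is the unit ball of an equivalent norm. If $x\pm h\in B$, then $B$ contains the ball about $x$ of radius $\min\{\eta,c\|h\|^q/\ell\}$. So this norm has modulus of convexity of power type $q$, and $X$ is reflexive.

In the same way, $X^*$ has an equivalent norm with modulus of convexity of power type $r$. Its predual norm has modulus of smoothness of power type $p$. ■

For UMD spaces, all our conditions reduce to Rademacher cotype.

**Corollary 4.6 (UMD spaces)** *Let $X$ be an infinite-dimensional UMD space. Then conditions (a)–(d) of Theorem 3.4 and conditions (i)–(ii) of Corollary 4.5 are equivalent. They hold if and only if $X$ has Rademacher cotype $q$ and $X^*$ has Rademacher cotype $r$.*

*Proof.* In any Banach space, Markov cotype $q$ implies Rademacher cotype $q$. To see this, give weight $\frac12$ to each edge of the cube $\{-1,1\}^n$, and let $x(\epsilon):=\sum_i\epsilon_iv_i$ with $v_i\in X$. Then $Lx=x$, so $Cx=x/2$. Since $C$ is doubly stochastic, (8) with $m\equiv1$ gives

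$$\sum_i\|v_i\|^q\le2^{q+1}M^q\,\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|^q.$$

Thus each of (a)–(d) implies the cotype conditions.

Conversely, a UMD space of cotype $q$ has martingale cotype $q$ [11, Section 4.3]. It therefore has an equivalent norm with modulus of convexity of power type $q$ [17]. The same applies to $X^*$, which is also UMD, and $X$ is reflexive. Hence the cotype conditions imply Corollary 4.5(ii). By Fact 4.2 and Theorem 4.4, that condition implies (c), and hence all of (a)–(d). ■

**Remark 4.7** Some earlier constructions are related to (15)–(16). Armstrong and Mourrat [1] used the kernel average to obtain uniformly convex autoconjugate representers for Lipschitz, strongly monotone vector fields on $\mathbb R^n$. Cavagnari, Savaré and Sodini [6] used it to obtain extensions invariant under groups of isometries. For gradients, explicit extensions with a Hölder modulus in superreflexive spaces are due to Azagra, Le Gruyer and Mudarra [2].

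**Remark 4.8** Our extensions preserve the exponents in (1), but not the constant $\mu$. We do not decide whether condition (d) of Theorem 3.4 is strictly weaker than condition (ii) of Corollary 4.5. The proof of Theorem 3.4 uses no renorming and is independent of this question.

The classical sequence spaces illustrate the exact range of exponents.

**Example 4.9** Let $X=\ell_s$ with $1\le s\le+\infty$, and let $q,r\ge2$ with $(q,r)\ne(2,2)$. Then condition (a) of Theorem 3.4 holds if and only if

$$1<s<+\infty,\qquad q\ge s,\qquad r\ge s/(s-1).$$

In this case, (15)–(16) with the usual norm extends every $(q,r)$-monotone operator to a monotone homeomorphism of $\ell_s$ onto its dual that is bi-Hölder on bounded sets.

*Proof.* By Theorem 3.4 and the first paragraph of the proof of Corollary 4.6, condition (a) forces $X$ to have cotype $q$ and $X^*$ to have cotype $r$. This gives the stated restrictions. Conversely, under these restrictions the usual norms have moduli of convexity of power types $q$ and $r$ [4]. So Theorem 4.4 applies. ■
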